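# On the universality of branch-and-bound tree closures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Günlük and Morán proved that the cross closure of a rational polyhedron is a polyhedron, and later extended this to disjunctions formed from any fixed number of splits. Such a disjunction is a branch-and-bound tree that uses one split per level. We study the closure given by all trees with at most $t$ leaves, where each node may use its own split and coefficients are unrestricted. For every $t\ge 10$, we show that this closure of a rational polytope need not be a polyhedron. For every $t\ge 20$, we determine exactly which sets are projections of such closures: they are the compact convex sets defined by a recursively enumerable system of rational linear inequalities. Up to an affine map, the same holds for polytopes in the unit cube. In particular, for $t\ge 20$ the bound that the closure gives for a single 0-1 program can be a noncomputable number.

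## 1 Introduction

A basic question about an infinite family of cutting planes is whether its closure is a polyhedron. Cook, Kannan and Schrijver [6] answered it positively for split cuts. Positive answers followed for cuts from lattice-free polyhedra of bounded max-facet-width (see Averkov [1]) and for triangle cuts of the two-row relaxation [3]. Dash, Günlük and Morán settled the case of cross cuts, which use two splits at once [10]. They then treated any fixed number of splits [11] and lattice cuts of any fixed dimension [12]. These results suggest that a bounded number of splits should always give a polyhedral closure.

The usual way to combine splits is to arrange them in a branch-and-bound tree. Trees with general splits are also known as stabbing planes proofs [5, 8, 13]. Balas and Kazachkov [2] generate cuts from trees with a prescribed number of leaves. Cornuéjols and Dubey [7] compare closures from small trees that branch on variables with lift-and-project relaxations. For a polytope, branching on variables gives only finitely many different cuts of this kind up to implication. With general splits this is no longer clear, and we know of no published result on the polyhedrality of the closure for three or more leaves.

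In this paper we show that polyhedrality fails for trees, and we determine the extent of the failure. One can list all trees, so the closure is cut out by a list of inequalities that a computer can produce. With twenty or more leaves, this is the only restriction on the compact convex sets that occur as its projections.

### 1.1 Earlier results, main theorems, and the idea of the proof

All variables in this paper are integer variables. A *label* on $\mathbb R^n$ is an affine function $\pi$ with integer coefficients and integer constant term. Its *split set* is $\{x:0<\pi(x)<1\}$. A union of $j$ split sets is a *$j$-branch split set*, and the case $j=2$ gives cross sets.

**Theorem 1** ([1, 6] for $j=1$, [10] for $j=2$, [11] in general). *Let $P$ be a rational polyhedron, let $j$ be fixed, and let $\mathcal S$ be a family of $j$-branch split sets. Then $\bigcap_{S\in\mathcal S}\operatorname{conv}(P\setminus S)$ is a polyhedron, defined by a finite subfamily of $\mathcal S$.*

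A *tree* $T$ is a finite rooted tree in which every internal node has a left child, a right child and a label $\pi$. The left edge imposes $\pi\le0$ and the right edge imposes $\pi\ge1$. The *atom* of a leaf is the set of points satisfying all inequalities on its path from the root. Let $D(T)$ be the union of the atoms. It contains $\mathbb Z^n$. Writing $\mathcal T_t$ for the set of all trees with at most $t$ leaves, we define the *$t$-leaf closure*

$$\mathrm{TC}_t(P)=\bigcap_{T\in\mathcal T_t}\operatorname{conv}(P\cap D(T)).$$

Thus $\mathrm{TC}_2(P)$ is the split closure. In general $\mathrm{TC}_t(P)$ contains the $(t-1)$-branch split closure and is contained in the $\lfloor\log_2t\rfloor$-branch split closure. Both of these are polyhedra by Theorem 1.

Call a compact convex set *effectively closed* if it is the solution set of a recursively enumerable system of linear inequalities with integer data. Examples are the unit disc and the interval $[0,e]$. Our main result is the following.

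**Theorem 2.** *Let $t\ge20$. A set $K\subseteq\mathbb R^k$ is the projection of $\mathrm{TC}_t(P)$ onto the last $k$ coordinates, for some $n$ and some rational polytope $P\subseteq\mathbb R^n$, if and only if $K$ is an effectively closed compact convex set. In that case $P$ can be chosen so that $n$ depends only on $k$ and $t$, and so that $\{o\}\times K\subseteq\mathrm{TC}_t(P)$ for a rational point $o$.*

Polyhedrality is lost with fewer leaves.

**Theorem 3.** *For every $t\ge10$ there is a rational polytope $P$ such that $\mathrm{TC}_t(P)$ is not a polyhedron.*

Let $\mathrm{DC}_d(P)$ be the closure with respect to all trees of depth at most $d$. It differs from the $d$-branch split closure only in that nodes on the same level may use different splits.

**Theorem 4.** *Let $d\ge7$, and let $K\subseteq\mathbb R^k$ be an effectively closed compact convex set containing the origin. Then there are a rational polytope $P$ and a rational point $o$ with $K=\{w:(o,w)\in\mathrm{DC}_d(P)\}$.*

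The phenomenon also occurs for 0-1 programs.

**Theorem 5.** *Let $t\ge20$. Every effectively closed compact convex set is the image, under a rational affine map, of $\mathrm{TC}_t(P)$ for a rational polytope $P$ in some cube $[0,1]^n$. Moreover:*

1. *Every real number that is the infimum of a computable sequence of rationals is the maximum of a rational affine function over such a closure. Some of these numbers are not computable.*
2. *There is one such polytope $P$ for which membership of rational points in $\mathrm{TC}_t(P)$ is undecidable.*

We do not know whether $\mathrm{TC}_t(P)$ is always a polyhedron for $3\le t\le9$, and we do not claim that the constants 20 and 7 are optimal.

The proofs in [6, 10] rest on the fact that a split with large coefficients is thin and removes little. In a tree, a thin split still decides which subtree a point enters. Dadush and Tiwari [8] already noted that the direction of a split can matter more than its width. Their bound on coefficients costs a factor $O(n)$ in tree size, so it does not apply when $t$ is fixed.

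We exploit this role of thin splits in three steps. Section 3 constructs a union of boxes that forces a prescribed tree. Section 4 frees some coefficients of two labels on a common path. Each leaf below them then tests bilinear inequalities in these coefficients, so the useful trees correspond to the solutions of a Diophantine system, and each solution yields one prescribed cut. Section 5 ensures that the remaining cuts do not shrink the projection. Section 6 transfers the result to the cube.

## 2 Preliminaries

We write $\mathbf{1}$ and $\mathbf{\tfrac12}$ for vectors with all entries equal to $1$ and to $1/2$. Projection onto the coordinates $w$ is denoted by $\operatorname{proj}_w$. A label *involves* a variable if its coefficient on that variable is nonzero. Constant labels are allowed.

### 2.1 Trees, substitutions and strips

A tree $T$ *refutes* a set $X$ if $X\cap D(T)=\emptyset$. Replacing a label $\pi$ by $1-\pi$ and exchanging its two subtrees changes no atom. We identify trees that differ by such flips.

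It is helpful to let a point walk down from the root. It goes left if $\pi\le0$, goes right if $\pi\ge1$, and stops if $0<\pi<1$. It belongs to $D(T)$ exactly when it reaches a leaf. We use two elementary facts.

**(T1)** If $x$ reaches a node, and no label in the subtree rooted there has its value at $x$ in $(0,1)$, then $x\in D(T)$.

**(T2)** Let $\varphi$ be an affine map such that $\pi\circ\varphi$ is a label for every label $\pi$ of $T$. For example, $\varphi$ may fix some variables at integer values. The labels $\pi\circ\varphi$ define a tree $T\circ\varphi$ with $D(T\circ\varphi)=\varphi^{-1}(D(T))$. A node with a constant label can be replaced by one of its subtrees without changing this set. Hence, if $j$ labels become constant, the number of leaves can be reduced by at least $j$.

Part (2) of the next lemma is a simple version of the width arguments in [6] and [10, Lemma 15].

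**Lemma 1.** *Let $M\ge0$.*

1. *Suppose that for each $J\subseteq\{1,\dots,n\}$ the set $S\subseteq\mathbb R^n$ contains a point with $x_i\ge M$ for $i\in J$ and $x_i\le-M$ for $i\notin J$. Then $[-M,M]^n\subseteq\operatorname{conv}(S)$.*
2. *Consider at most $j$ nonconstant affine functions with integer linear parts and real constant terms. Let $S$ be the set of points where none has its value in $(0,1)$. Then $S$ meets every axis-parallel cube of side greater than $j$, and*
$$[-M,M]^n\subseteq\operatorname{conv}\big(S\cap[-M-j-1,M+j+1]^n\big).$$

*Proof.* For a linear function $c^Tx$, the point belonging to $J=\{i:c_i>0\}$ has value at least $M\|c\|_1$. This proves (1).

For (2), a function that involves $x_i$ has its value in $(0,1)$ on an interval of length at most 1 on each line in direction $x_i$. In a cube of side greater than $j$, the functions therefore exclude less than the whole volume. Apply this to the $2^n$ corner cubes of side $j+1$ and use (1). ∎

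### 2.2 Diophantine descriptions of convex sets

**Definition 2.** Let $q\ge\nu\ge1$. For $b\in\mathbb Z^q$, define $a(b)\in\mathbb Z^{(\nu+1)q}$ by

$$a(b)_{0i}=b_i,\qquad a(b)_{ji}=b_jb_i\qquad(1\le j\le\nu,\ 1\le i\le q).$$

A *system of order $\nu$* is a finite set $\mathcal F$ of labels on $\mathbb R^{(\nu+1)q}$. A *solution* is a vector $b$ of positive integers with $f(a(b))\le0$ for all $f\in\mathcal F$.

A set $K\subseteq\mathbb R^k$ has a *description of order $\nu$* if there are a solvable system of order $\nu$, a positive integer $N$ and integer linear forms $\gamma_0,\dots,\gamma_k$ on $\mathbb R^q$ such that

$$K=\bigcap_{b\text{ a solution}}K_b,\qquad K_b=\Big\{w\in[-N,N]^k:\sum_{i=1}^k\gamma_i(b)w_i\le\gamma_0(b)\Big\}.$$

Doubling $N$ and $\gamma_0$ turns a description of $K$ into a description of $2K$.

We use Matiyasevich's nine unknowns theorem, proved in [15]; see also [17, Theorem 1.1(i)]. It states that for every recursively enumerable set $W$ of positive integers there is an integer polynomial $\Phi$ such that $n\in W$ if and only if $\Phi(n,\xi_1,\dots,\xi_9)=0$ has a solution in positive integers.

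**Lemma 3.** *Every effectively closed compact convex set $K\subseteq\mathbb R^k$ has a description of order 11 in which $q$ depends only on $k$.*

*Proof.* The map $\langle i,j\rangle=(i+j)^2+j$ is injective on pairs of positive integers. Let $W_1,W_2,\dots$ be a standard enumeration of the recursively enumerable sets of positive integers. Fix a polynomial $\Phi$ for the recursively enumerable set $\{\langle e,n\rangle:n\in W_e\}$.

Let $K\subseteq[-N,N]^k$ be defined by the inequalities $\sum_{i\ge1}\gamma_iw_i\le\gamma_0$ for $\gamma\in E$, where $E\subseteq\mathbb Z^{k+1}$ is recursively enumerable and contains 0. Choose $e$ so that $W_e$ consists of the numbers $\langle B,C\rangle$ for which

$$C=\sum_{i=0}^k(\gamma_i+B)(2B)^i\quad\text{for some }\gamma\in E\text{ with }\|\gamma\|_\infty<B.$$

Take $B,C,\xi_1,\dots,\xi_9$ as the first eleven unknowns. Add an unknown for each monomial in them of degree between 2 and $4\deg\Phi$. Define it by an equation expressing it as one of the first eleven unknowns times a monomial of lower degree. The equation $\Phi(\langle e,\langle B,C\rangle\rangle,\xi)=0$ is then linear in the unknowns.

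Finally add unknowns $\delta_i,\eta_i$ for $0\le i\le k$, with

$$\delta_i\le2B-1,\qquad\eta_k=\delta_k,\qquad\eta_i=\delta_i+2B\eta_{i+1}\ \ (i<k),\qquad\eta_0=C.$$

Together these constraints form a system of order 11. In a solution, the $\delta_i$ are the digits of $C$ in base $2B$. Hence the forms $\gamma_i=\delta_i-B$ map the solutions onto $E$. ∎

## 3 Unions of Boxes that Force a Tree

A *shape* $\Gamma$ is a tree without labels. Let $U$ be its set of internal nodes, so $|U|=t-1$ if $\Gamma$ has $t$ leaves. The *standard tree* of $\Gamma$ lives on $\mathbb R^U$ and has label $z_u$ at node $u$.

Ancestors are always proper ancestors. For an ancestor $v$ of a node $u$, put $\sigma(v,u)=0$ if $u$ is in the left subtree of $v$, and $\sigma(v,u)=1$ otherwise. For each node $u$, internal or not, define $c^u\in[0,1]^U$ by

$$c^u_v=\begin{cases}\sigma(v,u)&\text{if }v\text{ is an ancestor of }u,\\ 1/2&\text{if }v=u,\\ 0&\text{otherwise.}\end{cases}$$

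In particular $c^\ell=0$ for the leftmost leaf $\ell$.

Fix an integer $R\ge t$. For $u\in U$, let $X_u\subseteq\mathbb R^U$ be the box given by

- $z_u\in[1/3,2/3]$;
- $z_v\in[-R,0]$ for ancestors $v$ of $u$ with $\sigma(v,u)=0$;
- $z_v\in[1,R+1]$ for ancestors $v$ of $u$ with $\sigma(v,u)=1$;
- $z_v\in[0,1]$ for all other $v$.

Put $X(\Gamma)=\bigcup_{u\in U}X_u$ and $Y(\Gamma)=X(\Gamma)\cap[0,1]^U$. The set $Y(\Gamma)$ does not depend on $R$.

Part (2) below is a dimension argument of the kind used for lattice cuts in [9].

**Lemma 4.**

1. *Each atom of the standard tree meets $[0,1]^U$ in a face of the cube that is disjoint from $Y(\Gamma)$.*
2. *If a set of integer linear forms on $\mathbb R^U$ has rank less than $|U|$, then all of them are integral at some point of $Y(\Gamma)$.*

*Proof.* In the cube, the atom of $\ell$ is given by $z_v=\sigma(v,\ell)$ for the ancestors $v$ of $\ell$. A point of $X_u$ walks to $u$ and stops there. This proves (1).

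For (2), take a nonzero vector $c$ on which all the forms vanish. Choose $u$ with $c_u\ne0$ and $c_v=0$ for all ancestors $v$ of $u$, and scale so that $c_u=1/2$. Adding a suitable integer vector gives a point $z\in[0,1]^U$ with $z_u=1/2$ and $z_v=\sigma(v,u)$ for these ancestors. This point lies in $X_u$. ∎

The first step of the next proof is the midpoint argument used for tree lower bounds in [8, 13].

**Proposition 5.** *Let $\Gamma$ have $t\le R$ leaves. If $T\in\mathcal T_t$ refutes $X(\Gamma)$, then $T$ is the standard tree of $\Gamma$.*

*Proof.* We keep $R$ fixed and use induction on $t$. The case $t=1$ is trivial. Let $t\ge2$, and let $r$ be the root of $\Gamma$.

*Step 1: $T$ has exactly $t$ leaves, and each atom contains a 0-1 point.* Let $\ell\ne\ell'$ be leaves of $\Gamma$ with lowest common ancestor $u$. The midpoint of $c^\ell$ and $c^{\ell'}$ lies in $X_u$. Atoms are convex, so the $t$ integer points $c^\ell$ lie in different atoms of $T$.

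*Step 2: at most one label of $T$ involves $z_r$.* Suppose not. Then at most $t-3$ labels do not involve $z_r$. Apply Lemma 4(2) to their linear parts together with $z_r$. We obtain a point of some $X_u$ where these labels and $z_r$ are integral, so $u\ne r$.

Within $X_u$ we can move $z_r$ over an interval of length $R>t-1$. The labels not involving $z_r$ remain integral. By Lemma 1(2), at some point of the interval none of the other labels has its value in $(0,1)$. This point is in $D(T)$, a contradiction.

*Step 3: the root label of $T$ is $z_r$.* Suppose that no label on the path to some leaf involves $z_r$. Take a 0-1 point of its atom and change $z_r$ to $1/2$. The new point lies in the atom and in $X_r$, which is impossible. So there is a unique label $\pi$ involving $z_r$. It lies on every path, and hence at the root.

Consider the points of $X_r$ whose coordinates other than $z_r$ are 0 or 1. All other labels are integral there, so $0<\pi<1$. If $z_r=1/2$, this forces $\pi=1/2$. Therefore $\pi=1/2+\kappa(z_r-1/2)$ for an odd integer $\kappa$. Taking $z_r=1/3$ gives $|\kappa|<3$. After a flip if necessary, $\pi=z_r$.

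*Step 4: the subtrees.* Let $\Gamma_0,\Gamma_1$ and $T_0,T_1$ be the left and right subtrees of $\Gamma$ and $T$. Fix $z_r\in\{-1,0\}$, and fix the variables of $\Gamma_1$ at any 0-1 values. After this substitution $T_0$ refutes $X(\Gamma_0)$. The same holds for $T_1$ and $X(\Gamma_1)$, with $z_r\in\{1,2\}$ and the variables of $\Gamma_0$ fixed.

By induction, $T_i$ has at least as many leaves as $\Gamma_i$, so the numbers are equal. Again by induction, each substitution turns $T_i$ into the standard tree of $\Gamma_i$. Thus each label of $T_i$ becomes $z_u$ or $1-z_u$ for some $u$.

The linear part of the resulting label does not depend on the substitution, and it determines the constant term. So the constant term does not depend on the substitution either. The original label therefore involves none of the substituted variables. ∎

## 4 Trees that Solve Diophantine Systems

Fix a description of order $\nu$ of a set $K$. We write $a_e$ for a general coordinate of $a\in\mathbb R^{(\nu+1)q}$. We may assume that $\mathcal F$ contains all the functions $-a_e$, since adding them does not change the solutions.

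Let $\Gamma$ be a shape with $t$ leaves whose root $r$ has an internal left child $r'$. Let $\Gamma_1$ be the right subtree of $r$, and let $\Gamma_2$ and $\Gamma_3$ be the right and left subtrees of $r'$. Let $U_i$ be the set of internal nodes of $\Gamma_i$. We call $\Gamma$ *admissible* if $\Gamma_1$ and $\Gamma_2$ have at least two leaves each and $\Gamma_3$ has at least $\nu+4$ leaves. Admissible shapes exist for all $t\ge\nu+8$.

Fix an admissible shape, and put $R=t$ and $L=4t$. Choose distinct leaves $\ell_0,\dots,\ell_{\nu+2}$ of $\Gamma_3$, none of them its leftmost leaf.

### 4.1 A polytope whose small refutations are the solutions

We use variables $p=(z,x,y)\in\mathbb R^U\times\mathbb R^{(\nu+1)q}\times\mathbb R^q=\mathbb R^m$. For a solution $b$, let $T_b$ be the tree of shape $\Gamma$ with labels

$$\pi=z_r+a(b)^Tx\ \text{ at }r,\qquad\rho=z_{r'}+b^Ty\ \text{ at }r',\qquad z_u\ \text{ at every other node }u.$$

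Let $\alpha(a)=\alpha_0+\bar\alpha^Ta$ and $\beta(b)=\beta_0+\bar\beta^Tb$ be affine functions, and let $v^i\in\mathbb R^{U_i}$. We denote by $[\alpha,\beta;v^1,v^2,v^3]$ the point with

$$z_r=\alpha_0,\quad x=\bar\alpha,\quad z_{r'}=\beta_0,\quad y=\bar\beta,\quad z_{U_i}=v^i.$$

At this point $z_r+a^Tx=\alpha(a)$ and $z_{r'}+b^Ty=\beta(b)$, for all $a$ and $b$.

Define the following functions of $a$: $\mu_0=1$, $\mu_j=a_{0j}$ for $1\le j\le\nu$, and $\mu_+=\sum_{j=0}^\nu\mu_j$. Define sets of pairs $(\alpha,\beta)$ by

$$\Pi_j=\{(-\mu_j,\,1)\}\cup\{(a_{ji}+\tfrac12,\,-b_i):1\le i\le q\}\qquad(0\le j\le\nu),$$

$$\Pi_{\nu+1}=\{(\mu_+,\,-1)\}\cup\Big\{\Big(\tfrac12-\sum_{j=0}^\nu a_{ji},\ b_i\Big):1\le i\le q\Big\}.$$

Let $Q_0$ be the convex hull of $X(\Gamma)\times\{0\}\times\{0\}$ and the points in the following table. The indices $e$ and $i$ take all possible values, and a vector $c^u$ in column $v^i$ is formed in the shape $\Gamma_i$.

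| Type | Pair of functions | $v^1$ | $v^2$ | $v^3$ | Range |
|---|---|---|---|---|---|
| A1 | $(\tfrac12,\ \pm b_i)$ | $0$ | $\mathbf{\tfrac12}$ | $\mathbf{\tfrac12}$ | |
| A2 | $(f+\tfrac12,\ 0)$ | $0$ | $\mathbf{\tfrac12}$ | $\mathbf{\tfrac12}$ | $f\in\mathcal F$ |
| B1 | $(-a_e,\ \tfrac12)$ | $\mathbf{\tfrac12}$ | $0$ | $0$ | |
| B2 | $(0,\ \tfrac32-b_i)$ | $\mathbf{\tfrac12}$ | $0$ | $\mathbf{\tfrac12}$ | |
| C1 | $(1+a_e,\ 0)$ and $(1,\ b_i)$ | $c^u$ | $\mathbf{\tfrac12}$ | $\mathbf{\tfrac12}$ | $u\in U_1$ |
| C2 | $(-a_e,\ 1)$ and $(0,\ 1+b_i)$ | $\mathbf{\tfrac12}$ | $c^u$ | $\mathbf{\tfrac12}$ | $u\in U_2$ |
| C3 | $(-a_e,\ 0)$ and $(0,\ -b_i)$ | $\mathbf{\tfrac12}$ | $\mathbf{\tfrac12}$ | $c^u$ | $u\in U_3$ |
| D$_j$ | $(L\alpha,\ \beta)$ | $\mathbf{\tfrac12}$ | $\mathbf{\tfrac12}$ | $c^{\ell_j}$ | $(\alpha,\beta)\in\Pi_j$, $0\le j\le\nu+1$ |

The set $Q_0$ is a rational polytope. Types A, B and C fix the form of the labels, and type D enforces multiplication.

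**Proposition 6.** *If $T\in\mathcal T_t$ refutes $Q_0$, then $T=T_b$ for a solution $b$.*

*Proof.* Set $x=0$ and $y=0$, and apply Proposition 5. After flips, $T$ has shape $\Gamma$, and its label at each node $u$ is $z_u$ plus an integer linear form in $(x,y)$. Write $\pi$ and $\rho$ for the labels at $r$ and $r'$.

The points of types A, B and C have integral $(x,y)$. By (T1), such a point cannot enter $\Gamma_i$ if it has $v^i=0$.

*The label at $r$.* Points of type A must have $\pi<1$. At the points of type A1 we have $\pi=1/2\pm\kappa$, where $\kappa$ is the coefficient of $y_i$. So $\kappa=0$, and $\pi=z_r+a^Tx$ for an integer vector $a$. Type A2 now gives $f(a)\le0$ for all $f\in\mathcal F$. In particular $a\ge0$.

*The label at $r'$.* Points of type B have $\pi\le0$ and reach $r'$. Those of type B1 must stop there, so $\rho$ does not involve $x$. Hence $\rho=z_{r'}+b^Ty$ for an integer vector $b$. Points of type B2 must have $\rho<1$, which gives $b_i\ge1$.

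*The other labels.* Let $u\in U_i$. Since $a\ge0$ and $b\ge0$, the points of type C associated with $u$ enter $\Gamma_i$. At such a point, all labels of $\Gamma_i$ other than the one at $u$ are integral. The label at $u$ equals $1/2\pm\kappa$, where $\kappa$ is one of its coefficients on $(x,y)$. By (T1), $\kappa=0$. Every coefficient is tested in this way, so the label is $z_u$.

*Multiplication.* Fix $j$ and $i$. Take the point of type D$_j$ given by the first pair in $\Pi_j$, with weight $b_i/(1+b_i)$. Combine it with the point given by the pair with index $i$, with weight $1/(1+b_i)$. The result is a point of $Q_0$ with $\rho=0$ and $z_{U_3}$ integral. It cannot enter $\Gamma_3$, so it has $\pi>0$. Written out, this says

$$a_{ji}+\tfrac12>\mu_jb_i\quad(0\le j\le\nu),\qquad\mu_+b_i+\tfrac12>\sum_{j=0}^\nu a_{ji}.$$

By integrality, the numbers $a_{ji}-\mu_jb_i$ are nonnegative and their sum over $j$ is nonpositive. So all of them vanish. The case $j=0$ gives $a_{0i}=b_i$, and hence $\mu_j=b_j$ for $j\ge1$. Thus $a=a(b)$, and $b$ is a solution. ∎

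For the converse we must control convex combinations of the generating points. Fix a solution $b$ and a number $0<\varepsilon<1/(2\max_ib_i)$. Evaluating at $a=a(b)$, put

$$\lambda_j=\mu_j+\varepsilon\quad(0\le j\le\nu),\qquad\lambda_{\nu+1}=\mu_+-\varepsilon,\qquad\lambda_{\nu+2}=1.$$

All these numbers are at least 1. For $j\le\nu+1$ and $(\alpha,\beta)\in\Pi_j$,

$$\alpha(a(b))+\lambda_j\beta(b)>0,\tag{1}$$

because the left side equals $\varepsilon$ or $1/2-\varepsilon b_i$.

Let $\ell$ be a leaf of $T_b$, and let $v$ be an ancestor with label $\pi_v$. Put $g_v=\pi_v$ if $\sigma(v,\ell)=0$, and $g_v=1-\pi_v$ otherwise. The *$\ell$-signature* of a point is the list of values $g_v$, starting at the parent of $\ell$ and ending at the root. We make one exception: for $\ell=\ell_j$, the last two entries $\rho,\pi$ are replaced by the single entry $\pi+L\lambda_j\rho$.

A point is *$\ell$-positive* if its signature is nonzero and the first nonzero entry is positive. On the atom of $\ell$ all entries are nonpositive, so the atom contains no $\ell$-positive point. Signatures are affine. Hence a convex combination of $\ell$-positive points and points with zero signature is $\ell$-positive whenever the former have positive total weight.

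**Lemma 7.** *Every point of $Q_0$ is $\ell$-positive for every leaf $\ell$ of $T_b$. In particular, $T_b$ refutes $Q_0$.*

*Proof.* It suffices to check the generating points.

Consider first a point of $X_u\times\{0\}\times\{0\}$. Let $v=u$ if $u$ is an ancestor of $\ell$, and otherwise let $v$ be the lowest common ancestor of $u$ and $\ell$. Then $g_v\ge1/3$, and $g_{v'}\ge0$ for all nodes $v'$ below $v$ on the path to $\ell$. This proves positivity unless $\ell=\ell_j$ and $v\in\{r,r'\}$.

In the remaining cases, all entries before the last are nonnegative. If $v=r$, then $\pi\ge1/3$ and $\rho\ge0$. If $v=r'$, then $\pi+L\lambda_j\rho\ge-R+L/3>0$. So the last entry is positive in both cases.

Now consider the table. If $\ell$ is a leaf of $\Gamma_i$, its signature begins with the entries from $U_i$. We have the following:

$(*)$ These entries are nonnegative and not all zero if $v^i=\mathbf{\tfrac12}$, or if $v^i=c^u$ for a node $u\ne\ell$ of $\Gamma_i$. They all vanish if $v^i=c^\ell$.

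Indeed, $v^i$ lies in the unit cube, so the entries are nonnegative. For $v^i=c^u$ with $u\ne\ell$, there is an entry $1/2$ at $u$ or an entry $1$ at the lowest common ancestor of $u$ and $\ell$.

By $(*)$, only four cases remain. In each of them the next entry is positive.

- For type A and the leftmost leaf of $\Gamma_1$, it is $1-\pi\ge1/2$.
- For type B and the leftmost leaf of $\Gamma_2$, it is $1-\rho\ge1/2$.
- For type B1 and the leftmost leaf of $\Gamma_3$, it is $\rho=1/2$.
- For type D$_j$ and the leaf $\ell_j$, it is positive by (1). ∎

### 4.2 Turning a solution into a cut

We now add the variables $w\in\mathbb R^k$ and use the leaf $\ell_{\nu+2}$. Choose a positive integer $M_0$ such that

$$\Big|\sum_{i=1}^k\gamma_i(b)w_i-\gamma_0(b)\Big|\le M_0\sum_{i=1}^qb_i\qquad\text{for all }b\ge0\text{ and }w\in[-N,N]^k.$$

For $w\in[-N,N]^k$ and $\tau\in[0,M_0]$, define the linear forms

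$$\beta_{w,\tau}(b)=\sum_{i=1}^k\gamma_i(b)w_i-\gamma_0(b)+\tau\sum_{i=1}^qb_i,\qquad\alpha_{w,\tau}(a)=-L\,\beta_{w,\tau}(a_{01},\dots,a_{0q}).$$

Let $O$ be the set of all points

$$\big([\alpha_{w,\tau},\beta_{w,\tau};\mathbf{\tfrac12},\mathbf{\tfrac12},c^{\ell_{\nu+2}}],\ w\big).$$

These points depend affinely on $(w,\tau)$, so $O$ is a rational polytope. Put

$$Q=\operatorname{conv}\big((Q_0\times[-N-1,N+1]^k)\cup O\big).$$

**Proposition 8.**

1. *For every solution $b$, $\operatorname{proj}_w(Q\cap D(T_b))=K_b$.*
2. *For every $T\in\mathcal T_t$ on $\mathbb R^m\times\mathbb R^k$, $K\subseteq\operatorname{proj}_w\operatorname{conv}(Q\cap D(T))$.*

*Consequently, $K=\bigcap_{T\in\mathcal T_t}\operatorname{proj}_w\operatorname{conv}(Q\cap D(T))$.*

*Proof.* (1) By $(*)$, the points of $O$ are $\ell$-positive for all $\ell\ne\ell_{\nu+2}$. On $O$ we have $\rho=\beta_{w,\tau}(b)$ and $\pi=-L\rho$, so the $\ell_{\nu+2}$-signature is zero. By Lemma 7, $Q\cap D(T_b)$ therefore consists of the points of $O$ with $\pi\le0$ and $\rho\le0$. These are the points with $\beta_{w,\tau}(b)=0$. By the choice of $M_0$, this equation has a solution $\tau\in[0,M_0]$ exactly when $w\in K_b$.

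(2) Suppose first that no label of $T$ involves $w$. If $T$ refutes $Q_0$, apply Proposition 6 and part (1). If it does not, the projection contains $[-N-1,N+1]^k$.

Now suppose that $T$ has a label $\pi'(p)+c^Tw$ with $c\ne0$. For integral $w$, let $T^w$ be the tree obtained by fixing $w$. If $T^w$ refutes $Q_0$, then by Proposition 6 the $z$-part of $\pi'$ is $z_u$ or $-z_u$ for some $u$. The constant term $\pi'(0)+c^Tw$ is then $0$ or $1$, respectively. So all integral $w$ for which $T^w$ refutes $Q_0$ lie in one hyperplane.

For $J\subseteq\{1,\dots,k\}$, consider the $2^k$ points with $w_i\in\{N,N+1\}$ for $i\in J$ and $w_i\in\{-N-1,-N\}$ for $i\notin J$. They do not lie in a hyperplane, so one of them belongs to $\operatorname{proj}_w(Q\cap D(T))$. By Lemma 1(1), the convex hull of this projection contains $[-N,N]^k$. ∎

## 5 Tree Closures of a Polytope

### 5.1 Trees with a bounded number of leaves

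Proposition 8 describes an intersection of projections, whereas Theorem 2 concerns the projection of an intersection. The next result passes from one to the other at the cost of one leaf.

**Proposition 9.** *Let $Q\subseteq\mathbb R^m\times\mathbb R^k$ be a rational polytope, and suppose that*

$$2K=\bigcap_{T\in\mathcal T_t}\operatorname{proj}_w\operatorname{conv}(Q\cap D(T)).$$

*Then there are a rational polytope $P\subseteq\mathbb R^{1+2t+m+k}$ and a rational point $o$ such that $\operatorname{proj}_w\mathrm{TC}_{t+1}(P)=K$ and $\{o\}\times K\subseteq\mathrm{TC}_{t+1}(P)$.*

*Proof.* Let $\Gamma'$ be any shape with $t+1$ leaves. Put $I=[0,1]^t$ and $Y=Y(\Gamma')\subseteq I$. Choose a positive integer $M$ with $Q\subseteq[-M,M]^{m+k}$. In the variables $(h,s,s',p,w)$, let $P$ be the convex hull of the three sets

$$\begin{aligned}
P_0&=\{0\}\times Y\times I\times Q,\\
P_{1/2}&=\{\tfrac12\}\times I\times I\times[-M-t-1,M+t+1]^{m+k},\\
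P_1&=\{1\}\times I\times Y\times[-M,M]^m\times\{0\}.
\end{aligned}$$

Put $o=(\tfrac12,\mathbf{\tfrac12},\mathbf{\tfrac12},0)$.

We first show that the projection is contained in $K$. Take the standard tree of $\Gamma'$ in the variables $s$. By Lemma 4(1), a point of $P$ in one of its atoms has $s$ in a face of $I$ that misses $Y$. Such a point is a convex combination of points of $P_{1/2}\cup P_1$. Hence $h\ge1/2$ on $\mathrm{TC}_{t+1}(P)$. The same tree in the variables $s'$ gives $h\le1/2$.

Given $T\in\mathcal T_t$ in the variables $(p,w)$, form the tree with root label $h$, left subtree $T$ and a leaf on the right. A point of $P$ in one of its atoms either has $h=0$ and $(p,w)\in Q\cap D(T)$, or has $h=1$ and $w=0$. So every point of $\mathrm{TC}_{t+1}(P)$ satisfies $2w\in\operatorname{proj}_w\operatorname{conv}(Q\cap D(T))$. As $T$ was arbitrary, $w\in K$.

For the converse, fix $\bar w\in K$ and $T\in\mathcal T_{t+1}$, and put $Z=\operatorname{conv}(P\cap D(T))$. We show that $(o,\bar w)\in Z$. Note that $T$ has at most $t$ labels.

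*Case 1: every label involves a variable of $(p,w)$.* Fix $(h,s,s')=(\tfrac12,\mathbf{\tfrac12},\mathbf{\tfrac12})$ and apply Lemma 1(2) in $P_{1/2}$.

*Case 2: the $s$-parts of the labels have rank $t$, or their $s'$-parts do.* We use only $P_{1/2}$, so by symmetry we may assume the former. Let $(s',p,w)$ be a vertex of $I\times[-M,M]^{m+k}$. There is an $s\in\mathbb R^t$ for which all labels vanish at $(\tfrac12,s,s',p,w)$. After reducing $s$ modulo $\mathbb Z^t$, we have $s\in I$ and all labels are integral.

The labels are also integral at $(\tfrac12,\mathbf 1-s,s',p,w)$, because the values of a label at the two points add up to an integer. Hence the midpoint $(\tfrac12,\mathbf{\tfrac12},s',p,w)$ lies in $Z$. The point $(o,\bar w)$ is a convex combination of these midpoints.

*Case 3: some label involves no variable of $(p,w)$, and both ranks are less than $t$.* By Lemma 4(2), there are $\bar s,\bar s'\in Y$ such that all $s$-parts are integral at $\bar s$ and all $s'$-parts are integral at $\bar s'$.

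For a vertex $s'$ of $I$, fix the first three blocks of variables at $(0,\bar s,s')$. One label becomes constant, so by (T2) we obtain a tree with at most $t$ leaves in the variables $(p,w)$. Thus $Z$ contains $(0,\bar s,s',p,2\bar w)$ for some $p\in[-M,M]^m$. Taking a convex combination over the vertices $s'$, we find $\bar p\in[-M,M]^m$ with

$$(0,\ \bar s,\ \mathbf 1-\bar s',\ \bar p,\ 2\bar w)\in Z.$$

All labels are integral at the points $(1,s,\bar s',p,0)\in P_1$ with $s$ and $p$ integral. Therefore

$$(1,\ \mathbf 1-\bar s,\ \bar s',\ -\bar p,\ 0)\in Z.$$

The midpoint of the two displayed points is $(o,\bar w)$. ∎

*Proof of Theorem 2.* Let $K$ be an effectively closed compact convex set. By Lemma 3, $2K$ has a description of order 11. As $t-1\ge19$, there is an admissible shape with $t-1$ leaves. Propositions 8 and 9, applied with $t-1$ in place of $t$, give $P$ and $o$. The dimension depends only on $t$, $k$ and $q$, and $q$ depends only on $k$.

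Conversely, let $P$ be a rational polytope. Enumerate $\mathcal T_t$, and let $P^j$ be the intersection of the sets $\operatorname{conv}(P\cap D(T))$ for the first $j$ trees. The $P^j$ form a computable decreasing sequence of rational polytopes. By compactness, the projection of their intersection equals the intersection of their projections. The inequalities of each projection can be computed, so the projection of $\mathrm{TC}_t(P)$ is effectively closed. ∎

*Proof of Theorem 3.* The equations $b_2=b_1^2$ and $b_3=1$, with $(\gamma_0,\gamma_1,\gamma_2)=(b_3,2b_1,-b_2)$, give a description of order 1 of

$$K=\{w\in[-1,1]^2:2jw_1-j^2w_2\le1\text{ for }j=1,2,\dots\}.$$

At the point $w^i=(1/i,1/i^2)$ we have

$$2jw^i_1-j^2w^i_2=1-(1-j/i)^2.\tag{2}$$

So all the $w^i$ are boundary points of $K$. No three are collinear, and hence $K$ is not a polygon. For $t\ge10$ there is an admissible shape with $t-1$ leaves. Propositions 8 and 9 then make $K$ a projection of some $\mathrm{TC}_t(P)$, which cannot be a polyhedron. ∎

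### 5.2 Trees of bounded depth

*Proof of Theorem 4.* Put $t=2^{d-1}$, and let $\Gamma$ be the complete shape with $t$ leaves. It is admissible for $\nu=11$, since $\Gamma_3$ has $2^{d-3}\ge15$ leaves. Construct $Q$ from a description of $2K$ of order 11, and put $Q'=\operatorname{conv}(Q\cup\{0\})$.

For a solution $b$, the origin has zero signature for the leftmost leaf of $\Gamma_3$ and is positive for every other leaf. All points of $Q$ are positive for that leftmost leaf. Thus $Q'\cap D(T_b)=(Q\cap D(T_b))\cup\{0\}$. Since $0\in2K\subseteq K_b$, the convex hull of this set projects onto $K_b$.

Let $\Gamma'$ be the shape whose root has a leaf on the left and a copy of $\Gamma$ on the right. It has $t$ internal nodes. Let $s\in I=[0,1]^t$ be its variables, let $h$ be the coordinate of $s$ at the root, and put $I_i=I\cap\{h=i\}$. Choose a positive integer $M$ with $Q'\subseteq[-M,M]^{m+k}$. Let $P$ be the convex hull of

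$$I_0\times Q',\qquad Y(\Gamma')\times[-M-2t,M+2t]^{m+k},\qquad I_1\times[-M,M]^m\times\{0\},$$

and put $o=(\mathbf{\tfrac12},0)$.

In the standard tree of $\Gamma'$, replace the left child of the root by $T_b$. The new tree has depth $d$. By Lemma 4(1), a point of $P$ in one of its atoms either has $h=0$ and $(p,w)\in Q'\cap D(T_b)$, or has $h=1$ and $w=0$. So $(o,w)\in\mathrm{DC}_d(P)$ implies $2w\in K_b$ for every solution $b$, and hence $w\in K$.

Conversely, let $w\in K$, let $T$ have depth at most $d$, and put $Z=\operatorname{conv}(P\cap D(T))$. The tree has at most $2t$ leaves.

Suppose that at least $t$ labels involve no variable of $(p,w)$. Fixing $s$ at a vertex of $I_0$ gives a tree with at most $t$ leaves, by (T2). Apply Proposition 8(2) and average over these vertices. We obtain a point $(s,p,2w)\in Z$, where $s$ is the center of $I_0$ and $p\in[-M,M]^m$. The point $(\mathbf 1-s,-p,0)$ is a convex combination of integer points of $P$. The midpoint of the two is $(o,w)$.

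Otherwise, Lemma 4(2) gives $s\in Y(\Gamma')$ at which all labels involving no variable of $(p,w)$ are integral. Applying Lemma 1(2) to the other labels shows that $(s,0,2w)\in Z$. The point $(\mathbf 1-s,0,0)$ is a convex combination of integer points of $P$, because $0\in Q'$. Again the midpoint is $(o,w)$. ∎

## 6 Polytopes in the Unit Cube

We replace each variable by a sum of many 0-1 variables. This creates new splits, but we show that they do not change the image of the closure. The tool is Doignon's theorem [14]: a finite family of convex sets in $\mathbb R^j$ has a common integer point if every subfamily of at most $2^j$ sets has one. The following lemma is the usual argument for integer centerpoints; see [4].

**Lemma 10.** *Let $R$ be a positive integer, let $G=2^jR$, and let $c_1,\dots,c_G\in\mathbb Z^j$. Then there are $\lambda_1,\dots,\lambda_G\in[0,1/R]$ with sum 1 such that $\sum_l\lambda_lc_l$ is integral.*

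*Proof.* Consider the convex hulls obtained by omitting $R-1$ of the indices. Any $2^j$ of them have some $c_l$ in common, so all of them contain a common integer point $c$.

For a linear function $f$, omit the $R-1$ indices with the largest values $f(c_l)$. This shows that $f(c)$ is at most the $R$-th largest value, and hence at most the mean of the $R$ largest values. By separation, $c$ is a convex combination of means of $R$ vectors with distinct indices. ∎

**Proposition 11.** *For every rational polytope $P$ and every $t$, there are a rational polytope $\tilde P$ in a unit cube and rational affine maps $\Lambda,\iota$ such that $\Lambda\circ\iota$ is the identity and*

$$\Lambda(\mathrm{TC}_t(\tilde P))=\mathrm{TC}_t(P),\qquad\iota(\mathrm{TC}_t(P))\subseteq\mathrm{TC}_t(\tilde P).$$

*Proof.* After an integer translation, $P\subseteq[0,R]^n$ for a positive integer $R$. Put $G=2^{t-1}R$. Use variables $u_{il}$ with $1\le i\le n$ and $1\le l\le6G$, and define

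$$\Lambda(u)_i=\sum_lu_{il}-3G,\qquad\iota(x)_{il}=\frac{3G+x_i}{6G},\qquad\tilde P=\{u\in[0,1]^{6Gn}:\Lambda(u)\in P\}.$$

Composing trees with $\Lambda$ shows that $\Lambda(\mathrm{TC}_t(\tilde P))\subseteq\mathrm{TC}_t(P)$. It remains to prove the inclusion for $\iota$.

Let $\bar x\in\mathrm{TC}_t(P)$, and let $T\in\mathcal T_t$ be a tree in the variables $u$. For an arbitrary linear function $f$, we find a point of the polytope $\operatorname{conv}(\tilde P\cap D(T))$ at which $f$ is at least $f(\iota(\bar x))$. This implies that $\iota(\bar x)$ lies in that polytope.

Reorder the variables in each block so that $f_{i1}\ge\dots\ge f_{i,6G}$. Let $c_{il}\in\mathbb Z^{t-1}$ list the coefficients of $u_{il}$ in the labels of $T$, padded with zeros. For each $i$, apply Lemma 10 to the vectors with $3G<l\le4G$, obtaining weights $\lambda_{il}$. Define

$$\varphi(x)_{il}=\begin{cases}1&l\le3G,\\ \lambda_{il}x_i&3G<l\le4G,\\ 0&l>4G.\end{cases}$$

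Then $\varphi(P)\subseteq\tilde P$, and composing a label of $T$ with $\varphi$ gives a label. By (T2), $\varphi(\bar x)\in\operatorname{conv}(\tilde P\cap D(T))$.

In each block, $\varphi(\bar x)$ and $\iota(\bar x)$ have the same sum. Moreover, the sum of the first $l$ entries of $\varphi(\bar x)$ is at least that of $\iota(\bar x)$. This is clear for $l\le3G$ and for $l\ge4G$. In between, the first sum is at least $3G$ and the second is at most $4G\cdot\frac23$. Since the coefficients of $f$ are nonincreasing in each block, summation by parts gives $f(\varphi(\bar x))\ge f(\iota(\bar x))$. ∎

In particular, the polytope in Theorem 3 can be taken in a unit cube.

*Proof of Theorem 5.* Let $K$ be an effectively closed compact convex set. By Theorem 2 and Proposition 11, there are a rational polytope $P$ in a unit cube and rational affine maps $\Lambda,\iota$ such that $\Lambda(\mathrm{TC}_t(P))=K$, and $\iota(w)\in\mathrm{TC}_t(P)$ if and only if $w\in K$. This proves the first assertion.

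For (1), let $\theta$ be the infimum of a computable sequence of rationals $\theta_j$, and let $\theta_-\le\theta$ be rational. The inequalities $\theta_-\le w\le\theta_j$ define $K=[\theta_-,\theta]$. The maximum of $\Lambda$ over $\mathrm{TC}_t(P)$ is then $\theta$. If $W$ is a recursively enumerable set of positive integers that is not decidable, then $\theta=-\sum_{j\in W}2^{-j}$ is a noncomputable number of this kind, as in Specker [16].

For (2), use the same set $W$ and put

$$K=\{w\in[-1,1]^2:2jw_1-j^2w_2\le1-(j+1)^{-2}\text{ for all }j\in W\}.$$

For positive integers $i\ne j$ we have $|1-j/i|\ge1/(j+1)$. By (2), the point $w^i=(1/i,1/i^2)$ violates the inequality with index $j$ exactly when $j=i$. Hence $\iota(w^i)\in\mathrm{TC}_t(P)$ if and only if $i\notin W$. ∎
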